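# Equivalence of precision matrix estimation and density prediction for normal data under Kullback–Leibler loss, up to a fixed number of observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal Kullback–Leibler risk of estimating the precision matrix of a normal distribution, up to a fixed shift of the sample size. If the mean is known, then for every predictive density based on $n$ observations there is an estimator of the precision matrix based on $n+2$ observations whose risk is no larger at any covariance matrix. One additional observation does not suffice. If the mean is unknown and is estimated as well, seven suffice. The dimension may exceed the sample size, and the population eigenvalues are unrestricted. Consequently, the Bayes risk of every prior and the minimax risk over every parameter set are given, up to this shift, by mutual information. As an application, a higher-order shrinkage estimator is shown to attain, with two more observations and up to an explicit remainder, the minimax risk for known population eigenvalues. The proofs rest on a new entropy inequality, derived from Yau's solution of the Calabi conjecture. They establish the existence of the estimators and do not provide a fast algorithm.

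*2020 Mathematics Subject Classification.* Primary 62H12, 62C20; Secondary 62B10, 32W20.

*Key words and phrases.* Precision matrix, predictive density, nonlinear shrinkage, Moore–Penrose inverse, mutual information, Stein kernel, complex Monge–Ampère equation.

## 1. Introduction

Shrinkage, which goes back to Stein [22], is a standard way to estimate the precision matrices needed in portfolio selection, prediction and signal processing. A linear shrinkage estimator of the precision matrix was derived in [4]. Nonlinear estimators, which transform each sample eigenvalue separately, were obtained from random matrix theory in [17] and [18], among others.

When the dimension $p$ exceeds the sample size $n$, the sample covariance matrix cannot be inverted. For this case, Bodnar and Parolya [5] proposed polynomials in its Moore–Penrose or ridge-type inverse and compared them with an oracle benchmark. Convergence to the oracle formula for slowly growing orders is studied in [3]. The oracle intensities themselves are analyzed in [8] and [20] under regularity conditions on the spectrum. These results are asymptotic, assume bounded population eigenvalues, and make comparisons within the rotation-equivariant class. They leave open the underlying question: for given $p$ and $n$, and given knowledge about the covariance matrix, how small can the risk of an estimator of the precision matrix be?

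For a related problem, the answer is classical. If one may report an arbitrary density for the next observation, the optimal Kullback–Leibler risk is a mutual information, and mixtures give general oracle inequalities (see [1], [7], [24]). However, a mixture of normal laws does not supply a precision matrix with the same risk. It is typically better than a normal law with estimated parameters [1], by an amount that was computed asymptotically for fixed dimension in [13].

For a normal mean with known covariance matrix, exact identities connect estimation with prediction and information ([10], [6], [11]). They extend to other infinitely divisible families [12]. These identities let the sample size vary continuously. That is impossible for a covariance matrix when $p>n$, because there are no Wishart distributions with fractional degrees of freedom below $p-1$ (see [21]).

We prove that the two problems are nevertheless equivalent for normal data. If the mean is known, then **for every predictive density based on $n$ observations there is a precision matrix estimator based on $n+2$ observations with no larger risk at any covariance matrix** (Theorem 2.3). The number two is optimal for all $p,n\ge1$ (Theorem 2.4). If the mean is unknown, seven additional observations suffice (Theorem 2.5). This answers the question above, up to the shift, for all priors and all parameter sets (Theorem 2.6). We know of no earlier result of this kind for general priors with a shift that is independent of the dimension.

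The starting point is a step in [5], where the unknown trace $\operatorname{tr}(\widehat{\mathbf\Pi}\mathbf\Sigma)$ is asymptotically replaced by a statistic when $\widehat{\mathbf\Pi}$ is a polynomial in a generalized inverse. If two observations are combined into one complex vector, Stein's identity gives an exactly unbiased replacement whenever $\widehat{\mathbf\Pi}$ is a complex Hessian. Prescribing the risk then amounts to solving a complex Monge–Ampère equation.

Equations of this type occur in the theory of Kähler–Ricci solitons ([27], [2]), and we treat ours with Yau's theorem [25]. A link between Stein kernels and the real Monge–Ampère equation was found by Fathi [9]. Entropy bounds through Stein kernels, which also involve the Fisher information, are due to [19].

Section 2 proves the entropy inequality. It is applied to a known mean in Section 2.1, to an unknown mean in Section 2.2, and to Bayes and minimax risks in Section 2.3. Section 3 gives finite sample guarantees for shrinkage estimators, and Section 4 concludes.

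## 2. Precision matrix estimator based on a predictive density

Let $\mathbf y_1,\mathbf y_2,\ldots$ be independent with the $p$-dimensional normal law $\mathcal N_\theta$, where $\theta=(\boldsymbol\mu,\mathbf\Sigma)$ and $\mathbf\Sigma$ is positive definite. Put $\mathbf Y_n=(\mathbf y_1,\ldots,\mathbf y_n)$. The integers $p\ge1$ and $n\ge0$ are arbitrary. We consider two models.

**(M1)** The mean is known to be zero. An estimator is a positive definite matrix $\widehat{\mathbf\Pi}(\mathbf Y_n)$, and $\hat{\boldsymbol\mu}=\mathbf 0$. We identify $\theta$ with $\mathbf\Sigma$.

**(M2)** The mean is unknown. An estimator is a pair $(\hat{\boldsymbol\mu},\widehat{\mathbf\Pi})$.

If the mean is only a nuisance parameter, as in [5], then $n+1$ observations yield $n$ orthonormal contrasts that follow (M1).

The loss is the Kullback–Leibler divergence

$$
\mathrm{KL}\big(\mathcal N_\theta\,\|\,\mathcal N(\hat{\boldsymbol\mu},\widehat{\mathbf\Pi}^{-1})\big)=\tfrac12\Big[\operatorname{tr}(\widehat{\mathbf\Pi}\mathbf\Sigma)-\log\det(\widehat{\mathbf\Pi}\mathbf\Sigma)-p+(\hat{\boldsymbol\mu}-\boldsymbol\mu)^\top\widehat{\mathbf\Pi}(\hat{\boldsymbol\mu}-\boldsymbol\mu)\Big].\tag{2.1}
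$$

Under (M1), it is half of the entropy loss of [15]. Its expectation is the risk, written $R_n(\widehat{\mathbf\Pi};\mathbf\Sigma)$ or $R_n(\hat{\boldsymbol\mu},\widehat{\mathbf\Pi};\theta)$.

A *predictive density* is any probability density $\hat q$ on $\mathbb R^p$ that depends measurably on $\mathbf Y_n$. Its risk is

$$
P_n(\hat q;\theta)=\mathbb E_\theta\,\mathrm{KL}(\mathcal N_\theta\,\|\,\hat q).
$$

Predictive densities for $k$ future observations are defined in the same way on $\mathbb R^{pk}$.

We write $h$ for differential entropy and $I$ for mutual information. Let $\nu$ be a prior, and let $q^\nu$ be the conditional density of the next $k$ observations given $\mathbf Y_n$. Every $\hat q$ satisfies the standard identity (see [1])

$$
\int\mathbb E_\theta\,\mathrm{KL}(\mathcal N_\theta^{\otimes k}\|\hat q)\,d\nu=I(\theta;\mathbf y_{n+1},\ldots,\mathbf y_{n+k}\mid\mathbf Y_n)+\mathbb E\,\mathrm{KL}(q^\nu\|\hat q).\tag{2.2}
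$$

For $k=1$ we denote $q^\nu$ by $q_n^\nu$. By (2.2), the Bayes risk of prediction is

$$
\Delta_n(\nu)=I(\theta;\mathbf y_{n+1}\mid\mathbf Y_n).
$$

Let $r_n(\nu)$ be the Bayes risk of estimation. Both $\Delta_n$ and $r_n$ are nonincreasing in $n$, and $\Delta_n\le r_n$. If $r_n<\infty$, then (2.2) shows that the Bayes estimator is the normal law $\tilde q_n^\nu$ with the same mean and covariance matrix as $q_n^\nu$, and that

$$
r_n(\nu)=\Delta_n(\nu)+\mathbb E\,\mathrm{KL}(q_n^\nu\|\tilde q_n^\nu).\tag{2.3}
$$

A prior is called *finite* if its support is finite. Under (M1), such a prior has

$$
2r_n(\nu)=\mathbb E\log\det\mathbb E(\mathbf\Sigma\mid\mathbf Y_n)-\mathbb E\log\det\mathbf\Sigma.\tag{2.4}
$$

Our main tool concerns complex random vectors. For a smooth real function $\varphi$ on $\mathbb C^N$, define the Hermitian matrix $\mathcal H\varphi$ and the function $\mathcal E\varphi$ by

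$$
(\mathcal H\varphi)_{jk}=\frac{\partial^2\varphi}{\partial\bar z_j\,\partial z_k},\qquad
\mathcal E\varphi(\mathbf z)=\operatorname{Re}\sum_j z_j\frac{\partial\varphi}{\partial z_j}=\frac12\,\frac{d}{dr}\varphi(r\mathbf z)\Big|_{r=1}.
$$

Let $\mathbf T$ be an integrable, positive semidefinite Hermitian random matrix, defined jointly with a random vector $\mathbf z$. We call it a *Hermitian Stein kernel* of $\mathbf z$ if

$$
\mathbb E\,\mathcal E\varphi(\mathbf z)=\mathbb E\operatorname{tr}\big(\mathbf T\,\mathcal H\varphi(\mathbf z)\big)\tag{2.5}
$$

for all smooth real $\varphi$ with bounded first and second derivatives. Suppose that $\mathbf z$ has density $f$, that $\boldsymbol\tau$ is a positive semidefinite matrix function such that $f\boldsymbol\tau$ has Schwartz entries, and that

$$
\sum_k\frac{\partial(f\tau_{jk})}{\partial\bar z_k}=-z_jf,\qquad j=1,\ldots,N.\tag{2.6}
$$

Integration by parts then shows that $\boldsymbol\tau(\mathbf z)$ is a Hermitian Stein kernel. In particular, $\mathbf\Sigma$ is a kernel of the complex normal law $\mathcal{CN}(\mathbf 0,\mathbf\Sigma)$, whose density is $\exp(-\mathbf z^*\mathbf\Sigma^{-1}\mathbf z)/\det(\pi\mathbf\Sigma)$ and whose entropy is $\log\det(\pi e\mathbf\Sigma)$.

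A function $q$ is *circular* if $q(e^{i\alpha}\mathbf z)=q(\mathbf z)$ for all real $\alpha$.

**Theorem 2.1.** *Let $\mathbf z\in\mathbb C^N$ have finite second moments and a smooth, bounded, circular density $q$. Every Hermitian Stein kernel $\mathbf T$ of $\mathbf z$ satisfies*

$$
\mathbb E\log\det\big(\pi e\,\mathbb E(\mathbf T\mid\mathbf z)\big)\le h(\mathbf z).\tag{2.7}
$$

The proof uses the following result.

**Yau's theorem** ([25]; the uniqueness is due to Calabi). *Let $(M,\omega)$ be a compact connected Kähler manifold of complex dimension $K$, and let $F$ be a smooth positive function with $\int F\omega^K=\int\omega^K$. There is a smooth real function $u$, unique up to an additive constant, such that $\omega+i\partial\bar\partial u>0$ and $(\omega+i\partial\bar\partial u)^K=F\omega^K$.*

*Proof of Theorem 2.1:* Fix an integer $K>N$ and put

$$
t(\mathbf z)=\frac{K!}{\pi^N(K-N)!}\,(1+\|\mathbf z\|^2)^{-K-1}.
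$$

Let $\boldsymbol\zeta\in\mathbb C^N$ and $\boldsymbol\eta\in\mathbb C^{K+1-N}$ be independent standard complex normal vectors. Conditioning on the gamma variable $\|\boldsymbol\eta\|^2$ shows that $t$ is the density of $\boldsymbol\zeta/\|\boldsymbol\eta\|$.

Let $w\ge0$ be smooth, circular and compactly supported, with $\int w<1$. Define the probability density $q_1=w+(1-\int w)\,t$. In Steps 1 and 2 we construct a smooth real function $\psi$ with bounded first and second derivatives such that

$$
\mathcal H\psi>0,\qquad \det(\mathcal H\psi)\,e^{-\mathcal E\psi}\ge\pi^N(1-N/K)^N\,q_1\quad\text{on }\mathbb C^N.\tag{2.8}
$$

The weight $e^{-\mathcal E\psi}$ will come from additional symmetric directions, a familiar device in Kähler geometry.

*Step 1: an equation on projective space.* Write the points of $\mathbb{CP}^K$ as $[\boldsymbol\zeta:\boldsymbol\eta]$, and let $\omega$ be the Fubini–Study form. Put

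$$
F([\boldsymbol\zeta:\boldsymbol\eta])=(q_1/t)\big(\boldsymbol\zeta/\|\boldsymbol\eta\|\big),\qquad\boldsymbol\eta\ne\mathbf 0.
$$

This is well defined because $q_1/t$ is circular. Near $\{\boldsymbol\eta=\mathbf 0\}$ it equals the constant $1-\int w$, so it extends to a smooth positive function on $\mathbb{CP}^K$. The normalized volume $\omega^K/\int\omega^K$ is the law of the line spanned by a standard complex normal vector. Hence the mean of $F$ is $\int(q_1/t)\,t=1$.

Let $u$ be the solution in Yau's theorem with mean zero. Unitary transformations of $\boldsymbol\eta$ preserve $\omega$ and $F$. By uniqueness, they preserve $u$.

*Step 2: reduction to $\mathbb C^N$.* Use the chart $[\mathbf z:1:\mathbf x]$ with $\mathbf x\in\mathbb C^{K-N}$. In this chart, $\omega$ has the potential $\log(1+\|\mathbf z\|^2+\|\mathbf x\|^2)$, whose complex Hessian has determinant $(1+\|\mathbf z\|^2+\|\mathbf x\|^2)^{-K-1}$. Define

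$$
\phi(\mathbf z)=\log(1+\|\mathbf z\|^2)+u([\mathbf z:1:\mathbf 0]).
$$

The lift of $u$ to $\mathbb C^{K+1}\setminus\{\mathbf 0\}$ is smooth and homogeneous of degree zero. Therefore $\phi$ has bounded first and second derivatives.

By the invariance of $u$, the potential of $\omega+i\partial\bar\partial u$ in the chart is

$$
\Phi(\mathbf z,\mathbf x)=\log(1+\|\mathbf x\|^2)+\phi\Big(\mathbf z\big/\sqrt{1+\|\mathbf x\|^2}\Big).
$$

This is a smooth function of $\mathbf z$ and $\|\mathbf x\|^2$. Its derivative with respect to $\|\mathbf x\|^2$ at zero is $1-\mathcal E\phi(\mathbf z)$. Thus $\mathcal H\Phi(\mathbf z,\mathbf 0)$ is block diagonal, with blocks $\mathcal H\phi$ and $(1-\mathcal E\phi)\mathbf I_{K-N}$. Yau's theorem gives $\mathcal H\phi>0$, $\mathcal E\phi<1$ and

$$
\det(\mathcal H\phi)\,(1-\mathcal E\phi)^{K-N}=\frac{q_1}{t}\,(1+\|\mathbf z\|^2)^{-K-1}=\frac{\pi^N(K-N)!}{K!}\,q_1.
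$$

Take $\psi=(K-N)\phi$. The inequalities $e^{-x}\ge1-x$ and $K!/(K-N)!\le K^N$ yield (2.8).

*Step 3: the entropy bound.* Let $\bar{\mathbf T}=\mathbb E(\mathbf T\mid\mathbf z)$. Apply $1+\log x\le x$ to the eigenvalues of $\bar{\mathbf T}\,\mathcal H\psi$, and then use (2.8):

$$
\begin{aligned}
N+\log\det\bar{\mathbf T}&\le\operatorname{tr}(\bar{\mathbf T}\,\mathcal H\psi)-\log\det\mathcal H\psi\\
&\le\operatorname{tr}(\bar{\mathbf T}\,\mathcal H\psi)-\mathcal E\psi-\log(\pi^Nq_1)-N\log(1-N/K).
\end{aligned}
$$

By (2.5), the first two terms in the last line cancel in expectation. Hence

$$
\mathbb E\log\det(\pi e\bar{\mathbf T})\le-\mathbb E\log q_1(\mathbf z)-N\log(1-N/K).
$$

Fix $\delta\in(0,1)$ and a smooth, nonincreasing, compactly supported function $\chi$ on $[0,\infty)$ that equals one near zero. Choose $w=w_r=(1-\delta)\chi(\|\mathbf z\|/r)\,q$. Then $q_1\ge w_r+\delta t$, and $\log t(\mathbf z)$ is integrable. By monotone convergence as $r\to\infty$,

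$$
-\mathbb E\log(w_r+\delta t)\ \longrightarrow\ -\mathbb E\log\big((1-\delta)q+\delta t\big)\le h(\mathbf z)-\log(1-\delta).
$$

Letting $\delta\to0$ and $K\to\infty$ proves (2.7). □

The second tool converts bounds on Bayes risks into bounds that hold at every parameter. It is a version of the general minimax theorem (cf. [16]), which we prove for our unbounded loss.

**Theorem 2.2.** *Under (M1) or (M2), let $\Theta$ be any set of parameters and let $\rho:\Theta\to[0,\infty]$. Suppose that $r_n(\nu)\le\int\rho\,d\nu$ for every finite prior $\nu$ on $\Theta$. Then some estimator based on $n$ observations has risk at most $\rho(\theta)$ at every $\theta\in\Theta$.*

*Proof of Theorem 2.2:* Represent an estimate by its natural parameter $\beta=(\mathbf\Pi,\mathbf b)$, where $\mathbf b=\mathbf\Pi\hat{\boldsymbol\mu}$. Up to an affine function of $\beta$, the loss (2.1) equals

$$
\log\int\exp\big(\mathbf b^\top\mathbf y-\tfrac12\mathbf y^\top\mathbf\Pi\mathbf y\big)\,d\mathbf y.
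$$

This expression is convex and lower semicontinuous, and it is infinite unless $\mathbf\Pi$ is positive definite. The loss has a unique minimizer, which lies in the interior of its domain. By convexity, it is therefore at least $c_\theta\|\beta\|-C_\theta$ with $c_\theta>0$.

We may assume that $\rho$ is finite somewhere. Choose $\theta_1,\theta_2,\ldots$ such that the points $(\theta_i,\rho(\theta_i))$ are dense in $\{(\theta,\rho(\theta)):\rho(\theta)<\infty\}$. Let $\mathcal C_j\subset\mathbb R^j$ consist of the vectors that are coordinatewise upper bounds for the risks of some estimator at $\theta_1,\ldots,\theta_j$. This set is nonempty, convex, and closed under increasing a coordinate.

Suppose that $(\rho(\theta_i))_{i\le j}$ lies outside the closure of $\mathcal C_j$. A separating hyperplane then gives a probability vector $\nu$ with

$$
\sum_i\nu_i\rho(\theta_i)<\inf_{\mathbf c\in\mathcal C_j}\sum_i\nu_ic_i.
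$$

The Bayes estimator of a finite prior takes its values in a compact set of normal laws, so its risk is finite everywhere. The right-hand side thus equals $r_n(\nu)$, which contradicts the assumption. Hence there are estimators $\hat\beta_j$ with risk at most $\rho(\theta_i)+1/j$ at $\theta_i$ for all $i\le j$.

The sequence $(\hat\beta_j)$ is bounded in $L^1$ under $\theta_1$. Komlós' theorem [14] states that an $L^1$-bounded sequence has a subsequence whose arithmetic means converge almost surely. Let $\hat\beta$ be the limit. The convergence holds under every $\theta$, because the sampling laws are equivalent. It is also unaffected by deleting finitely many terms.

Convexity, lower semicontinuity and Fatou's lemma now show that $\hat\beta$ has risk at most $\rho(\theta_i)$ at each $\theta_i$. In particular, its matrix component is almost surely positive definite. By Fatou's lemma again, the risk is lower semicontinuous in $\theta$. The choice of the $\theta_i$ then extends the bound to all of $\Theta$. □

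### 2.1. Estimator in the case of a known mean

**Theorem 2.3.** *Assume (M1). For every predictive density $\hat q$ based on $n$ observations, there is an estimator $\widehat{\mathbf\Pi}$ based on $n+2$ observations such that*

$$
R_{n+2}(\widehat{\mathbf\Pi};\mathbf\Sigma)\le P_n(\hat q;\mathbf\Sigma)\quad\text{for every positive definite }\mathbf\Sigma.\tag{2.9}
$$

*More generally, let $k\ge2$ be even and let $\hat q$ be a predictive density for $k$ future observations. Then some estimator satisfies*

$$
R_{n+k}(\widehat{\mathbf\Pi};\mathbf\Sigma)\le\frac1k\,\mathbb E_{\mathbf\Sigma}\,\mathrm{KL}(\mathcal N_{\mathbf\Sigma}^{\otimes k}\|\hat q)\quad\text{for every positive definite }\mathbf\Sigma.\tag{2.10}
$$

*Proof of Theorem 2.3:* Let $\mathbf\Sigma$ have a finite prior $\nu$, and put $\mathbf z=(\mathbf y_1+i\mathbf y_2)/\sqrt2$. Given $\mathbf\Sigma$, this vector has the law $\mathcal{CN}(\mathbf 0,\mathbf\Sigma)$. Its unconditional density is smooth, bounded and circular, and the random matrix $\mathbf\Sigma$ is a Hermitian Stein kernel of $\mathbf z$. Theorem 2.1 and (2.4) give

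$$
2r_2(\nu)\le h(\mathbf z)-\mathbb E\log\det(\pi e\mathbf\Sigma)=I(\mathbf\Sigma;\mathbf y_1,\mathbf y_2).
$$

The posterior given $\mathbf Y_n$ is again a finite prior. Applying the inequality to it and averaging, we obtain

$$
2r_{n+2}(\nu)\le I(\mathbf\Sigma;\mathbf y_{n+1},\mathbf y_{n+2}\mid\mathbf Y_n)=\Delta_n(\nu)+\Delta_{n+1}(\nu).\tag{2.11}
$$

By monotonicity, the chain rule and (2.2),

$$
k\,r_{n+k}(\nu)\le\sum_{j=1}^{k/2}2r_{n+2j}(\nu)\le I(\mathbf\Sigma;\mathbf y_{n+1},\ldots,\mathbf y_{n+k}\mid\mathbf Y_n)\le\int\mathbb E_{\mathbf\Sigma}\,\mathrm{KL}(\mathcal N_{\mathbf\Sigma}^{\otimes k}\|\hat q)\,d\nu.
$$

Theorem 2.2 yields (2.10). The choice $k=2$ with the product density $\hat q\otimes\hat q$ yields (2.9). □

The estimator behind this argument can be seen directly. Take $N=p$, let $\psi$ be as in (2.8), and put $\widehat{\mathbf\Pi}=\operatorname{Re}\mathcal H\psi(\mathbf z)$. By (2.5), the statistic $\mathcal E\psi(\mathbf z)$ has the same expectation as $\operatorname{tr}(\widehat{\mathbf\Pi}\mathbf\Sigma)$. By concavity of $\log\det$, we have $\det\widehat{\mathbf\Pi}\ge\det\mathcal H\psi$. Hence, for all $\mathbf\Sigma$ at once,

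$$
2R_2(\widehat{\mathbf\Pi};\mathbf\Sigma)\le\mathrm{KL}\big(\mathcal{CN}(\mathbf 0,\mathbf\Sigma)\,\|\,q_1\big)-p\log(1-p/K).
$$

The next theorem shows that two observations are needed even when the eigenvalues are bounded.

**Theorem 2.4.** *Let $p,n\ge1$ and $0<a<b$. Let $\nu$ be the uniform prior on the diagonal matrices with diagonal entries in $\{a,b\}$, with $\boldsymbol\mu=\mathbf 0$. Under either model,*

$$
r_{n+1}(\nu)=\tfrac12\big(\Delta_{n-1}(\nu)+\Delta_n(\nu)\big)>\Delta_n(\nu).
$$

*Consequently, no estimator based on $n+1$ observations has risk at most $P_n(q_n^\nu;\cdot)$ throughout the support of $\nu$.*

*Proof of Theorem 2.4:* The Bayes estimator has $\hat{\boldsymbol\mu}=\mathbf 0$ in both models. All quantities are additive over the independent coordinates, so we may take $p=1$.

For any finite prior on the variance $v$, the variable $s=|z|^2$ has survival function $\bar F(s)=\int e^{-s/v}\,d\nu(v)$ and density $f(s)=\int v^{-1}e^{-s/v}\,d\nu(v)$. Thus $z$ has density $f(|z|^2)/\pi$, and $\mathbb E(v\mid z)=\bar F(s)/f(s)$. Since $\bar F(s)$ is uniformly distributed, $\mathbb E\log\bar F(s)=-1$. It follows that

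$$
\mathbb E\log\big(\pi e\,\mathbb E(v\mid z)\big)=-\mathbb E\log\big(f(s)/\pi\big)=h(z).
$$

This is the classical expression of entropy through the hazard rate (cf. [23]). It shows that (2.11) is an equality when $p=1$, which proves the stated identity.

Finally, $\Delta_{n-1}-\Delta_n=I(y_n;y_{n+1}\mid\mathbf Y_{n-1})$. This is positive, because the conditional covariance of $y_n^2$ and $y_{n+1}^2$ is the posterior variance of $v$. □

### 2.2. Estimator in the case of an unknown mean

With a nonzero mean, $\mathbf y_1+i\mathbf y_2$ is no longer circular. We restore circularity by attaching random complex coefficients to the mean and applying Theorem 2.1 to the coefficients and the observations jointly.

**Theorem 2.5.** *Assume (M2). For every predictive density $\hat q$ based on $n$ observations, there is an estimator $(\hat{\boldsymbol\mu},\widehat{\mathbf\Pi})$ based on $n+7$ observations such that*

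$$
R_{n+7}(\hat{\boldsymbol\mu},\widehat{\mathbf\Pi};\theta)\le P_n(\hat q;\theta)\quad\text{for every }\theta=(\boldsymbol\mu,\mathbf\Sigma).
$$

*Proof of Theorem 2.5:* It suffices to prove that every finite prior satisfies

$$
6\,r_7(\nu)\le I(\theta;\mathbf Y_6).\tag{2.12}
$$

Indeed, applying (2.12) to the posterior gives $6r_{n+7}\le\Delta_n+\cdots+\Delta_{n+5}\le6\Delta_n$. Then (2.2) and Theorem 2.2 complete the proof.

*Step 1: random coefficients for which (2.7) is an equality.* Let $G$ have the gamma density $x^2e^{-x}/2$, and let $\mathbf u$ be uniform on the unit sphere of $\mathbb C^3$. Take $G$, $\mathbf u$ and $\theta$ independent. For an integer $\ell\ge2$, put

$$
s=3G^{1/\ell},\qquad\mathbf g=\sqrt s\,\mathbf u,\qquad\boldsymbol\tau=\frac1G\Big(s\mathbf I_3-\big(1-\ell^{-1}\big)\mathbf g\mathbf g^*\Big).
$$

Both $s=\|\mathbf g\|^2$ and $G=(s/3)^\ell$ are functions of $\mathbf g$. The eigenvalues of $\boldsymbol\tau$ are $s/G$, $s/G$ and $s/(\ell G)$. A change of variables shows that $\mathbf g$ has the smooth density

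$$
f=\pi^{-3}\ell\,(G/s)^3e^{-G}=\frac{e^{-G}}{\det(\pi\boldsymbol\tau)}.
$$

Since $\mathbb EG=3$, it follows that

$$
h(\mathbf g)=\mathbb E\log\det(\pi e\boldsymbol\tau).\tag{2.13}
$$

To verify (2.6), write $A(s)=f/G$, which is proportional to $s^{2\ell-3}e^{-G}$. The entries of $f\boldsymbol\tau$ are Schwartz functions, and $sA'=(2\ell-3-\ell G)A$. Therefore

$$
\begin{aligned}
\sum_k\frac{\partial(f\tau_{jk})}{\partial\bar g_k}
&=g_j\Big[(sA)'-(1-\ell^{-1})(sA'+3A)\Big]\\
&=g_j\Big[\frac{sA'}{\ell}-2A+\frac{3A}{\ell}\Big]=-g_jGA=-g_jf.
\end{aligned}
$$

Thus $\boldsymbol\tau$ is a Hermitian Stein kernel of $\mathbf g$.

*Step 2: the entropy inequality.* Given $\theta$, let $\mathbf x\sim\mathcal{CN}(\mathbf 0,\mathbf I_3\otimes\mathbf\Sigma)$ be independent of $(G,\mathbf u)$. Put $\mathbf z=\mathbf g\otimes\boldsymbol\mu+\mathbf x$. The vector $(\mathbf g,\mathbf z)\in\mathbb C^{3+3p}$ has finite second moments and a smooth, bounded, circular density.

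By (2.5), kernels of independent vectors combine into a block diagonal kernel, and a complex linear map $\mathbf B$ changes a kernel $\mathbf T$ into $\mathbf B\mathbf T\mathbf B^*$. Applying these rules conditionally on $\theta$, we find that $(\mathbf g,\mathbf z)$ has the kernel

$$
\mathbf T=\begin{pmatrix}\boldsymbol\tau&\boldsymbol\tau\otimes\boldsymbol\mu^\top\\ \boldsymbol\tau\otimes\boldsymbol\mu&\ \boldsymbol\tau\otimes\boldsymbol\mu\boldsymbol\mu^\top+\mathbf I_3\otimes\mathbf\Sigma\end{pmatrix}.
$$

Let $\bar{\mathbf\Sigma}=\mathbb E(\mathbf\Sigma\mid\mathbf g,\mathbf z)$ and $\mathbf V=\operatorname{Cov}(\boldsymbol\mu\mid\mathbf g,\mathbf z)$. The Schur complement of $\boldsymbol\tau$ in $\mathbb E(\mathbf T\mid\mathbf g,\mathbf z)$ is $\mathbf I_3\otimes\bar{\mathbf\Sigma}+\boldsymbol\tau\otimes\mathbf V$. Diagonalizing $\boldsymbol\tau$ gives

$$
\log\det\mathbb E(\mathbf T\mid\mathbf g,\mathbf z)\ge\log\det\boldsymbol\tau+\log\det\bar{\mathbf\Sigma}+2\log\det\Big(\bar{\mathbf\Sigma}+\frac sG\mathbf V\Big).
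$$

On the other hand, $h(\mathbf g,\mathbf z)=h(\mathbf g)+I(\theta;\mathbf z\mid\mathbf g)+3\,\mathbb E\log\det(\pi e\mathbf\Sigma)$. Theorem 2.1 and (2.13) yield

$$
I(\theta;\mathbf z\mid\mathbf g)\ge\mathbb E\Big[\log\det\bar{\mathbf\Sigma}+2\log\det\Big(\bar{\mathbf\Sigma}+\frac sG\mathbf V\Big)-3\log\det\mathbf\Sigma\Big].\tag{2.14}
$$

*Step 3: return to six observations.* Let $\ell\to\infty$, so that $s\to3$ and $\mathbf g\to\sqrt3\,\mathbf u$. The posterior probabilities of the finitely many values of $\theta$ are continuous functions of $(\mathbf g,\mathbf z)$, and these functions do not depend on $\ell$.

The left-hand side of (2.14) is the prior entropy of $\theta$ minus its expected posterior entropy, so it converges by bounded convergence. The integrand on the right is bounded below, so Fatou's lemma applies. Hence (2.14) holds with $s=3$ and $\mathbf g=\sqrt3\,\mathbf u$. In this limit, $G$ is independent of $(\theta,\mathbf g,\mathbf z)$.

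Given $(\mathbf g,\theta)$, the real and imaginary parts of the three blocks of $\sqrt2\,\mathbf z$ are independent vectors with laws $\mathcal N(a_j\boldsymbol\mu,\mathbf\Sigma)$. The coefficients depend only on $\mathbf g$ and satisfy $\sum_{j=1}^6a_j^2=6$. An orthogonal transformation that maps $(a_1,\ldots,a_6)$ to $(1,\ldots,1)$ turns these vectors into a sample $\mathbf Y_6$, with $(\theta,\mathbf Y_6)$ independent of $\mathbf g$. We may therefore read (2.14) with $I(\theta;\mathbf Y_6)$ on the left, and with $\bar{\mathbf\Sigma}$ and $\mathbf V$ computed given $\mathbf Y_6$.

For $x\ge0$, Jensen's inequality for the density $ye^{-y}$ gives

$$
\frac{d}{dx}\,2\,\mathbb E\log\Big(1+\frac{3x}G\Big)=3\int_0^\infty\frac{ye^{-y}}{1+3x/y}\,dy\ge\frac3{1+3x}\ge\frac3{(1+x)(1+2x)}.
$$

Integrating from zero, we get $2\,\mathbb E\log(1+3x/G)\ge3\log\frac{1+2x}{1+x}$. Let $x_1,\ldots,x_p$ be the eigenvalues of $\bar{\mathbf\Sigma}^{-1}\mathbf V$. Then

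$$
I(\theta;\mathbf Y_6)\ge3\,\mathbb E\Big[\log\det\bar{\mathbf\Sigma}+\sum_{j=1}^p\log\frac{1+2x_j}{1+x_j}-\log\det\mathbf\Sigma\Big].\tag{2.15}
$$

*Step 4: the seventh observation.* With $\bar{\boldsymbol\mu}=\mathbb E(\boldsymbol\mu\mid\mathbf Y_6)$, define

$$
\hat{\boldsymbol\mu}=\bar{\boldsymbol\mu}+\mathbf V(\bar{\mathbf\Sigma}+\mathbf V)^{-1}(\mathbf y_7-\bar{\boldsymbol\mu}),\qquad
\widehat{\mathbf\Pi}^{-1}=\bar{\mathbf\Sigma}+\mathbf V-\mathbf V(\bar{\mathbf\Sigma}+\mathbf V)^{-1}\mathbf V.
$$

Given $\mathbf Y_6$, the vectors $\mathbf y_7$ and $\mathbf y_8$ have mean $\bar{\boldsymbol\mu}$, covariance matrix $\bar{\mathbf\Sigma}+\mathbf V$ and cross-covariance matrix $\mathbf V$. Hence the conditional second moment matrix of $\mathbf y_8-\hat{\boldsymbol\mu}$ is $\widehat{\mathbf\Pi}^{-1}$. By (2.1), the integrated risk of this estimator is $\frac12\mathbb E[\log\det\widehat{\mathbf\Pi}^{-1}-\log\det\mathbf\Sigma]$. Moreover,

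$$
\det\widehat{\mathbf\Pi}^{-1}=\det\bar{\mathbf\Sigma}\,\prod_{j=1}^p\frac{1+2x_j}{1+x_j}.
$$

The integrated risk is thus one sixth of the right-hand side of (2.15). This proves (2.12). □

### 2.3. Optimal risk for an arbitrary prior and an arbitrary parameter set

For a nonempty parameter set $\Theta$, let $R_n^*(\Theta)$ and $P_n^*(\Theta)$ be the minimax risks of estimation and of prediction. Put

$$
C_n(\Theta)=\sup_\nu I(\theta;\mathbf y_{n+1}\mid\mathbf Y_n),
$$

where the supremum is over the finite priors on $\Theta$.

**Theorem 2.6.** *Let $d=2$ under (M1) and $d=7$ under (M2).*

*(i) For every prior $\nu$ and every $n\ge0$,*

$$
r_{n+d}(\nu)\le I(\theta;\mathbf y_{n+1}\mid\mathbf Y_n)\le r_n(\nu).
$$

*If $r_{n_0}(\nu)<\infty$, then*

$$
\sum_{n\ge n_0}\mathbb E\,\mathrm{KL}(q_n^\nu\|\tilde q_n^\nu)\le d\,r_{n_0}(\nu).
$$

*(ii) For every $\Theta$ and every $n\ge0$,*

$$
R_{n+d}^*(\Theta)\le C_n(\Theta)\le P_n^*(\Theta)\le R_n^*(\Theta).
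$$

*(iii) Let a prior be given in each dimension $p$, and let $c\in(0,\infty)$. Suppose that $p^{-2}I(\theta;\mathbf Y_{\lfloor\gamma p\rfloor})$ has a finite limit $\mathcal I(\gamma)$ for $\gamma$ near $1/c$, and that $\mathcal I$ is differentiable at $1/c$. Then $r_n/p$ and $\Delta_n/p$ both converge to $\mathcal I'(1/c)$ for $p/n\to c$ as $n\to\infty$.*

*Proof of Theorem 2.6:* (i) Apply Theorem 2.3 or Theorem 2.5 to $q_n^\nu$ and integrate with respect to $\nu$. This gives $r_{n+d}\le\Delta_n$, and $\Delta_n\le r_n$ was noted above. By (2.3), the $n$th summand is at most $r_n-r_{n+d}$, and the sum telescopes.

(ii) The first inequality follows from (i) and Theorem 2.2 with $\rho\equiv C_n(\Theta)$. The second holds because a Bayes risk does not exceed the minimax risk. The third holds because every estimator defines a predictive density.

(iii) Put $I_j=I(\theta;\mathbf Y_j)=\sum_{i<j}\Delta_i$. For small $\varepsilon>0$, let $n_j=\lfloor(1/c+j\varepsilon)p\rfloor$. For large $n$, monotonicity and (i) give

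$$
\frac{I_{n_2}-I_{n_1}}{n_2-n_1}\le\Delta_n\le r_n\le\Delta_{n-d}\le\frac{I_{n_{-1}}-I_{n_{-2}}}{n_{-1}-n_{-2}}.
$$

Divide by $p$, let $n\to\infty$, and then let $\varepsilon\to0$. □

To interpret this result, assume (M1) and suppose that the eigenvalues of $\mathbf\Sigma$ lie in $[a,b]$, as in [5]. The constant estimator $b^{-1}\mathbf I_p$ has risk at most $\frac p2\log(b/a)$. Therefore every prior on this set satisfies

$$
\sum_{n=0}^\infty\mathbb E\,\mathrm{KL}\Big(q_n^\nu\,\Big\|\,\mathcal N\big(\mathbf 0,\mathbb E(\mathbf\Sigma\mid\mathbf Y_n)\big)\Big)\le p\log\frac ba.\tag{2.16}
$$

The same bound holds for $\sum_n(R_n^*-P_n^*)$ over any subset. Thus the advantage of prediction over estimation exceeds $\varepsilon p$ for at most $\varepsilon^{-1}\log(b/a)$ sample sizes, whatever the dimension. Its average over $n<p$ is at most $\log(b/a)$, although the risks themselves can be of order $p$. No invariance or sparsity of the prior is needed.

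## 3. Finite sample performance

In this section we assume (M1). Theorem 2.3 makes the mixture method of density estimation ([7], [24]) available for the precision matrix without any loss in the constants.

**Theorem 3.1.** *Let $\widehat{\mathbf\Pi}_1,\widehat{\mathbf\Pi}_2,\ldots$ be estimators based on $n$ observations, let $w_j>0$ with $\sum_jw_j=1$, and let $k\ge2$ be even. There is an estimator such that, for every positive definite $\mathbf\Sigma$,*

$$
R_{n+k}(\widehat{\mathbf\Pi};\mathbf\Sigma)\le\inf_j\Big\{R_n(\widehat{\mathbf\Pi}_j;\mathbf\Sigma)+\frac1k\log\frac1{w_j}\Big\}.
$$

*Proof of Theorem 3.1:* Apply (2.10) to the mixture $\sum_jw_j\,\mathcal N(\mathbf 0,\widehat{\mathbf\Pi}_j^{-1})^{\otimes k}$, and bound its density from below by the $j$th summand. □

For example, the candidates may be positive definite shrinkage estimators with $J$ different choices of order, ridge parameter or target. Two more observations suffice to match the best of them within $\frac12\log J$.

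We next compare higher-order shrinkage with the minimax risk for known population eigenvalues,

$$
R_n^{or}(\mathbf\Sigma)=\inf_{\widehat{\mathbf\Pi}}\ \sup_{\mathbf O\in O(p)}R_n(\widehat{\mathbf\Pi};\mathbf O\mathbf\Sigma\mathbf O^\top).
$$

No rotation-equivariant estimator has smaller risk at $\mathbf\Sigma$, even if it is tuned with the true eigenvalues. The corresponding oracle Bayes rule is studied in [26]. Unlike the benchmark in [5], it does not use the population eigenvectors.

Let $\mathbf S_n=\mathbf Y_n\mathbf Y_n^\top/n$, let $\mathbf S_n^+$ be its Moore–Penrose inverse, and put $\|\log\mathbf\Sigma\|=\max_j|\log\lambda_j(\mathbf\Sigma)|$.

**Theorem 3.2.** *Let $p\ge1$, and let $k$ be even with $2\le k\le n$. There is a positive definite estimator*

$$
\widehat{\mathbf\Pi}=\hat\alpha_0\mathbf I_p+\sum_{j=1}^n\hat\alpha_j(\mathbf S_n^+)^j,\tag{3.1}
$$

*whose coefficients are functions of the sample eigenvalues only, such that for every positive definite $\mathbf\Sigma$,*

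$$
R_n(\widehat{\mathbf\Pi};\mathbf\Sigma)\le R_{n-k}^{or}(\mathbf\Sigma)+\frac3k\big(1+\|\log\mathbf\Sigma\|\big)(np)^{1/3}\log(p+1).\tag{3.2}
$$

*Proof of Theorem 3.2:* Let $\nu_{\mathbf\Sigma}$ be the law of $\mathbf O\mathbf\Sigma\mathbf O^\top$ for a Haar distributed $\mathbf O$. Let $Q_{\mathbf\Sigma,j}$ be the law of $\mathbf Y_j$ under this prior.

*Step 1: a mixture over spectra.* Put $\varepsilon=(np)^{-1/3}$. For each integer $M\ge0$, there are at most $(p+1)^{2M}$ unordered spectra with values in $\{e^{l\varepsilon}:l\in\mathbb Z,\ |l|\le M\}$. Give each of them the weight $2^{-M-1}(p+1)^{-2M}$. The total weight is at most one, so normalization can only increase the weights. Let $\bar Q_j$ be the resulting mixture of the laws $Q_{\cdot,j}$.

Given $\mathbf\Sigma$, obtain $\mathbf\Sigma'$ by rounding the logarithms of its eigenvalues to the nearest multiples of $\varepsilon$. The rounded spectrum occurs above for some $M\le\|\log\mathbf\Sigma\|/\varepsilon+1/2$. Since $e^x-1-x\le x^2$ for $|x|\le1$, we have $\mathrm{KL}(\mathcal N_{\mathbf\Sigma}\|\mathcal N_{\mathbf\Sigma'})\le p\varepsilon^2/8$. Bounding the mixture from below by one summand and using joint convexity of the divergence, we get

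$$
\begin{aligned}
\mathrm{KL}(Q_{\mathbf\Sigma,n}\|\bar Q_n)&\le\frac{np\varepsilon^2}8+(3M+1)\log(p+1)\\
&\le3\big(1+\|\log\mathbf\Sigma\|\big)(np)^{1/3}\log(p+1).
\end{aligned}\tag{3.3}
$$

*Step 2: the risk bound.* Let $\hat q$ be the conditional density under $\bar Q_n$ of the last $k$ observations given the first $n-k$. Because $\bar Q_j$ is rotation invariant, $\mathrm{KL}(\mathcal N_{\mathbf\Sigma}^{\otimes j}\|\bar Q_j)$ is constant on the orbit of $\mathbf\Sigma$. By (2.2), it equals

$$
\sum_{i<j}\Delta_i(\nu_{\mathbf\Sigma})+\mathrm{KL}(Q_{\mathbf\Sigma,j}\|\bar Q_j).
$$

Subtracting the case $j=n-k$ from the case $j=n$ gives

$$
\mathbb E_{\mathbf\Sigma}\,\mathrm{KL}(\mathcal N_{\mathbf\Sigma}^{\otimes k}\|\hat q)\le\sum_{i=n-k}^{n-1}\Delta_i(\nu_{\mathbf\Sigma})+\mathrm{KL}(Q_{\mathbf\Sigma,n}\|\bar Q_n).
$$

Each of the $k$ summands is at most $r_{n-k}(\nu_{\mathbf\Sigma})\le R_{n-k}^{or}(\mathbf\Sigma)$. By (2.10) and (3.3), some estimator $\widetilde{\mathbf\Pi}$ satisfies (3.2).

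*Step 3: the polynomial form.* Define

$$
\widehat{\mathbf\Pi}(\mathbf Y_n)=\int_{O(p)}\int_{O(n)}\mathbf O^\top\,\widetilde{\mathbf\Pi}(\mathbf O\mathbf Y_n\mathbf U)\,\mathbf O\;d\mathbf U\,d\mathbf O.
$$

The right-hand side of (3.2) is finite and rotation invariant. The linear lower bound on the loss from the proof of Theorem 2.2 therefore shows that the integral converges outside an invariant null set. On that set, put $\widehat{\mathbf\Pi}=\mathbf I_p$. By Jensen's inequality, $\widehat{\mathbf\Pi}$ still satisfies (3.2).

By construction, $\widehat{\mathbf\Pi}(\mathbf O\mathbf Y_n\mathbf U)=\mathbf O\widehat{\mathbf\Pi}(\mathbf Y_n)\mathbf O^\top$. Hence $\widehat{\mathbf\Pi}$ is a function of $\mathbf S_n$, and it commutes with every orthogonal matrix that commutes with $\mathbf S_n$. It is thus scalar on each eigenspace of $\mathbf S_n$, with scalars that depend only on the sample eigenvalues. Since $\mathbf S_n^+$ has the same eigenspaces and at most $n+1$ distinct eigenvalues, Lagrange interpolation gives (3.1). □

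For $p\ge n$ and $k=2$, the remainder in (3.2) divided by $p$ is at most $\frac32(1+\|\log\mathbf\Sigma\|)p^{-1/3}\log(p+1)$. This bound requires neither a limiting spectral distribution nor an upper bound on $p/n$.

The ridge-type inverse provides an explicit check of (2.11). Let $\nu$ be the inverse Wishart prior with $\kappa_0>p+1$ degrees of freedom and scale matrix $\lambda\mathbf I_p$, and put $\kappa=\kappa_0+n$. The Bayes estimator is $(\kappa-p-1)(n\mathbf S_n+\lambda\mathbf I_p)^{-1}$. After the posterior scale matrix has been transformed to the identity, the next two observations have the density

$$
\pi^{-p}\prod_{j=0}^{p-1}\frac{\kappa-j}2\ \det(\mathbf I_p+\mathbf W)^{-(\kappa+2)/2},\qquad\mathbf W=\mathbf y_{n+1}\mathbf y_{n+1}^\top+\mathbf y_{n+2}\mathbf y_{n+2}^\top.
$$

Differentiating the normalization with respect to $\kappa$ gives $\mathbb E\log\det(\mathbf I_p+\mathbf W)=\sum_{j=0}^{p-1}2/(\kappa-j)$. The updated posterior mean of $\mathbf\Sigma$ is $(\mathbf I_p+\mathbf W)/(\kappa-p+1)$. Substitution yields

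$$
\Delta_n+\Delta_{n+1}-2r_{n+2}=\sum_{j=1}^{p-1}j\Big[\frac1{\kappa-j}-\log\Big(1+\frac1{\kappa-j}\Big)\Big].
$$

This is nonnegative, as it must be. It vanishes for $p=1$ and never exceeds $p^2/(4(\kappa-p)^2)$.

## 4. Summary

For normal data under Kullback–Leibler loss, reporting a precision matrix instead of an arbitrary density costs at most two observations when the mean is known, and this number cannot be reduced. When the mean is estimated too, the cost is at most seven. Both statements hold in every dimension and at all parameter values simultaneously. Up to these shifts, they identify the optimal risk under any prior or structural assumption with a mutual information. They also give a finite sample guarantee for estimators of the form proposed in [5], with order $n$ and suitable data-driven coefficients.

The proofs use normality and the Kullback–Leibler loss. They do not cover the quadratic loss or the non-normal model of [5]. The Bayes estimators in Theorem 2.6 are explicit posterior moments, whereas the estimators that dominate at every parameter come from an existence argument. Their efficient computation remains open, as does the exact number of additional observations, between two and seven, that is needed when the mean is unknown.
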